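# The Communication Cost of Efficient Estimation for Non-randomly Distributed and Missing Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate the mean of a bounded outcome that is missing at random given $d$ covariates, when $N$ independent records are stored on $K$ machines by an arbitrary rule. The covariate density is bounded above and below. The regression and the inverse propensity score have known Hölder exponents $\alpha$ and $\beta$, with $\alpha+\beta>d/2$. Put $t=(\alpha+\beta)/d$ and $s=\min(\alpha,\beta)/d$. For $K$ between 2 and an explicit power of $N$, we prove that root-$N$ estimation costs $N^\kappa$ bits per machine, up to logarithmic factors, where
$$\kappa=\max\Big\{\frac1{2t+1},\ \frac{1-2s}{2t},\ \frac{1-t}{t}\Big\}.$$
The lower bound allows any number of rounds. It holds even if each record goes to each machine with probability $\{1+o(1)\}/K$. Under exactly random storage, in contrast, $O(\log N)$ bits suffice. The upper bound needs one round and no pilot sample, and it attains the semiparametric efficiency bound. We also determine the minimax error at smaller budgets $B$, up to logarithmic factors, provided that $K\le B^{2s}$.

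**KEYWORDS:** Communication complexity; Distributed algorithm; Minimax rate; Missing at random; Non-randomly distributed; Semiparametric efficiency

## 1. Introduction

Much of distributed statistics rests on the premise that every machine holds a random sample from one population. Local estimators can then be averaged, or one local Hessian can stand in for the global one (Jordan, Lee, and Yang 2019). Records filed by date, region or outcome violate this premise. Wang et al. (2021) and Pan et al. (2022) handle such storage by moving a pilot sample to the central machine and correcting the pilot estimate with one Newton step.

Shi et al. (2021) applied inverse probability weighting (IPW) to randomly distributed data with missing values. Liu et al. (2026) treat both difficulties together. Their CPOU estimators match the pooled IPW estimator in three rounds, given a parametric propensity score and a pilot of many more than $\sqrt N$ raw records. Related federated methods are due to Xiong et al. (2023), Guo, Karimireddy, and Jordan (2024), and Vazquez et al. (2026).

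A wrong propensity model biases IPW, and an analyst with pooled data does not need such a model. Efficient estimation of a mean is possible whenever $\alpha+\beta>d/2$ (Liu et al. 2017), and root-$N$ estimation is impossible when $\alpha+\beta<d/2$ (Robins et al. 2009). This raises a basic question: *how much communication does it take to do as well as that analyst when storage is not random?*

We answer it, up to logarithmic factors, for all $\alpha+\beta>d/2$ and for $K$ up to a power of $N$. Either difficulty alone is almost free. Without missing values, each machine sends one sum. With missing values and random storage, one number per machine is again enough (Theorem 3). Together they cost $N^\kappa$ bits per machine (Theorems 1 and 2). Neither extra rounds nor extra machines, within this range, lower the exponent. The optimal method samples *cells of the covariate space* in place of records.

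Communication lower bounds in statistics have mainly concerned machines that sample the same law (Zhang et al. 2013; Braverman et al. 2016). Three two-party results are closer to ours. Hadar et al. (2019) determine the cost of estimating a correlation, and we use their main inequality. Gopalan et al. (2025) estimate the mean of a known kernel under two separately held distributions, and their bound for smooth kernels resembles our first exponent. Andoni, Malkin, and Nosatzki (2019) show that sampling noise raises the cost of distribution testing, an effect that also underlies our other two exponents. Our extension to $K$ machines has a counterpart for frequency moments in Woodruff and Zhang (2012), although our proof is different.

The algorithm also has known ingredients. Its bias correction is a sample-split version of the empirical higher-order influence functions of Liu et al. (2017), with separate folds for the two nuisance functions as in Newey and Robins (2018). Its sampling scheme follows randomized quadrature and multilevel Monte Carlo (Bakhvalov 1959; Heinrich 1998).

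Section 2 states the problem and Section 3 describes the method. Section 4 gives the theorems, Section 5 evaluates the exponent in examples, and Section 6 concludes. All proofs are in the Supplementary Material below.

## 2. Problem Setup

Let $O_i=(W_i,\delta_i,\delta_iY_i)$, $i=1,\dots,N$, be i.i.d. with law $P$. The covariate $W\in[0,1]^d$ has density $f$, and $Y$ is observed when $\delta=1$. We assume that $Y$ and $\delta$ are independent given $W$. Define
$$m(w)=\mathbb E(Y\mid W=w),\quad \pi(w)=\mathbb P(\delta=1\mid W=w),\quad \omega=1/\pi,\quad \langle u,v\rangle=\int uv\,\pi f .$$
The target is $\theta^*=\mathbb EY=\langle m,\omega\rangle$. With
$$\chi(O;m,\omega)=m(W)+\delta\,\omega(W)\{Y-m(W)\},$$
the oracle estimator $\bar\theta=N^{-1}\sum_i\chi(O_i;m,\omega)$ attains the semiparametric efficiency bound (Robins, Rotnitzky, and Zhao 1994). We call $\widehat\theta$ *efficient* if $N\,\mathbb E(\widehat\theta-\bar\theta)^2\to0$ uniformly over the laws and allocations under consideration.

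An *allocation* partitions the records among $K\le N$ machines. It may be randomized and may depend on $P$ and on the whole sample, but not on the coins of the protocol. Local sample sizes are unrestricted. *Random storage* is the allocation that sends each record to an independent, uniformly chosen machine.

In a *protocol*, machines write bits that everyone can read. Public and private coins are allowed, and $N$ and $K$ are known. The transcript so far and the public coins determine who writes next. The central machine holds no data and computes $\widehat\theta$ from the transcript and the public coins, so its broadcasts are free. A protocol has *budget* $B\ge1$ if at most $KB$ bits are written in total. The number of rounds is unrestricted.

For the class $\mathcal P$ of Section 4, the minimax error is
$$\mathcal R(N,K,B)=\inf_{\text{budget }B}\ \sup_{P\in\mathcal P}\ \sup_{\text{allocations}}\{\mathbb E(\widehat\theta-\theta^*)^2\}^{1/2}.$$
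Write $a_1=\alpha/d$, $a_2=\beta/d$, $t=a_1+a_2$ and $s=\min(a_1,a_2)$. The error due to communication will turn out to be
$$r(N,B)=B^{-(t+1/2)}+(NB)^{-\frac{t}{2(t-s)+1}}+(N^2B)^{-\frac{t}{2t+2}}.\tag{1}$$
Setting each term equal to $N^{-1/2}$ gives the three exponents in
$$\kappa=\max\Big\{\frac1{2t+1},\ \frac{1-2s}{2t},\ \frac{1-t}{t}\Big\}.\tag{2}$$
For $t>1/2$ we have $0<\kappa<1/(2t)$.

## 3. Proposed Methods

### 3.1. Additive Summaries and Nearly Unbiased Fits

Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into $M_j=2^{jd}$ dyadic cubes. Let $\phi$ be the vector of an orthonormal basis, in $L^2([0,1]^d)$, of the polynomials of degree less than $\max(\alpha,\beta)$. For a cube $Q$, let $\phi_Q$ be $\phi$ composed with the affine map of $Q$ onto $[0,1]^d$, and zero outside $Q$.

Fix an integer $q$, and put $J=2q+4$ and $n=N/J$. Each machine gives each of its records an independent uniform label in $\mathbb Z/J\mathbb Z$. Let $I_h$ be the fold with label $h$. For $Q\in\mathcal Q_j$, define
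$$(G_{Q,h},u_{Q,h},v_{Q,h})=\frac{M_j}{n}\sum_{i\in I_h}\big(\delta_i\phi_Q(W_i)\phi_Q(W_i)^\top,\ \delta_iY_i\phi_Q(W_i),\ \phi_Q(W_i)\big).\tag{3}$$
These summaries are sums of local contributions. Their joint law does not depend on the allocation.

Let $[G]$ be the matrix $G$ with its eigenvalues clipped to $[A^{-2},A]$, where $A$ is the constant in Assumptions 1 and 2 below. Starting from $c_0=0$, compute
$$c_l=c_{l-1}+[G_{Q,h+1}]^{-1}\big(u_{Q,h+1+l}-G_{Q,h+1+l}\,c_{l-1}\big),\qquad l=1,\dots,q,\tag{4}$$
and set $\widehat m_{j,h}=c_q^\top\phi_Q$ on $Q$. Define $\widehat\omega_{j,h}$ in the same way, with $v$ in place of $u$ and $h+q+2$ in place of $h+1$. The two fits use disjoint folds, and neither uses fold $h$ or fold $h-1$.

### 3.2. The Multilevel Cell Sampling Algorithm

A doubly robust estimator at level $j_0$ has bias of order $M_{j_0}^{-t}$. This bias is a sum over finer levels, and each level contributes an average over its cubes. Multilevel cell sampling (MCS) estimates each average from a random sample of cubes.

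Fix $\lambda\in(1/(2t),1)$ and $q\ge2/(1-\lambda)$. Choose $M=M_{j_0}$ with $\log^3N\le M\le N^\lambda$, and put
$$M'=(NM)^{\frac1{2(t-s)+1}},\qquad M''=(N^2M)^{\frac1{2t+2}}.$$
Let $j_1$ be the largest $j\ge j_0$ with $M_j\le\min(M',M'',N^\lambda)$, and let $j_1=j_0$ if there is none. For $Q\in\mathcal Q_j$, put
$$\widehat D_Q=\frac{M_j}{n}\sum_{i\in I_0,\ W_i\in Q}\delta_i\,(\widehat m_{j+1,0}-\widehat m_{j,0})(W_i)\,(\widehat\omega_{j+1,0}-\widehat\omega_{j,0})(W_i).$$

**Algorithm 1. The MCS algorithm.**

1. For $j_0\le j<j_1$, public coins draw a list $\mathcal L_j$ of $M$ cubes from $\mathcal Q_j$, uniformly and with replacement.
2. Each machine sends its contribution to (3), for all folds, on the cubes of $\mathcal Q_{j_0}$, the sampled cubes, and the children of the sampled cubes. Entries are rounded to multiples of $N^{-C_0}$, for a large constant $C_0$.
3. The central machine adds the messages and returns
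$$\widehat\theta_{\rm MCS}=\frac1N\sum_h\sum_{i\in I_h}\chi(O_i;\widehat m_{j_0,h},\widehat\omega_{j_0,h})+\sum_{j=j_0}^{j_1-1}\frac1M\sum_{Q\in\mathcal L_j}\widehat D_Q.\tag{5}$$

Formula (5) can be evaluated from the messages. If the fits on $Q\in\mathcal Q_{j_0}$ have coefficients $c$ and $c'$, the sum of $\chi$ over the records of fold $h$ in $Q$ is
$$(n/M)\,(c^\top v_{Q,h}+c'^\top u_{Q,h}-c'^\top G_{Q,h}c).$$
Similarly, $\widehat D_Q$ is a sum of bilinear forms in the matrices $G$ of the children of $Q$.

## 4. Theoretical Results

Let $\|\cdot\|_{C^\alpha}$ be the usual Hölder norm, which involves derivatives of order up to $\lceil\alpha\rceil-1$. Fix $A\ge3$, and let $\mathcal P$ be the class of laws that satisfy the following conditions.

**Assumption 1 (Boundedness).** $|Y|\le1$ and $A^{-1}\le f\le A$.

**Assumption 2 (Smoothness).** $\|m\|_{C^\alpha}\le A$ and $\|\omega\|_{C^\beta}\le A$, where $\alpha,\beta>0$ and $\alpha+\beta>d/2$.

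Assumption 2 implies $\pi\ge1/A$. No smoothness is required of $f$. Constants $c,C>0$ depend only on $\alpha,\beta,d,A$ and the fixed exponents and tuning constants. All statements are for sufficiently large $N$.

**Theorem 1 (Upper bound).** *Under Assumptions 1–2, Algorithm 1 uses one round and at most $CM\log^2N$ bits per machine. Uniformly over $P\in\mathcal P$, $K\le N$, allocations, and admissible $M$,*
$$\{\mathbb E(\widehat\theta_{\rm MCS}-\bar\theta)^2\}^{1/2}\le C\,r(N,M)+o(N^{-1/2}).$$

**Theorem 2 (Lower bound).** *Suppose that*
$$2\le K\le\min\{B^{2s},\,N^{1-1/(2t)}\}.\tag{6}$$
*For every protocol with budget $B$, there are $P\in\mathcal P$ and an allocation such that*
$$\mathbb P\Big\{|\widehat\theta-\theta^*|\ge cN^{-1/2}+\frac{r(N,B)}{(\log N)^{C}}\Big\}\ge\frac13 .$$
*The allocation can be chosen to treat records independently, with every assignment probability within $(1\pm3\log^{-2}N)/K$. For $K=2$, the bound also holds for the fixed allocation that puts the complete cases on one machine and the incomplete cases on the other.*

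**Corollary 1 (Minimax rate and threshold).**

*(a) Under (6),*
$$cN^{-1/2}+(\log N)^{-C}r(N,B)\le\mathcal R(N,K,B)\le CN^{-1/2}+(\log N)^{C}r(N,B).$$

*(b) If $B\ge N^\kappa\log^3N$, one round gives an efficient estimator for every $K\le N$.*

*(c) Let $2\le K\le N^\nu$ with $\nu<\min\{2s\kappa,\,1-1/(2t)\}$. If $B\le N^\kappa/(\log N)^C$, no protocol is uniformly root-$N$ consistent.*

The next result shows that the polynomial cost is due to the storage.

**Theorem 3 (Random storage).** *Let $K\le N^\nu$ with $\nu<1-1/(2t)$. Under Assumptions 1–2 and random storage, one message of $O(\log N)$ bits per machine gives an efficient estimator.*

Thus assignment probabilities $1/K$ and $\{1+o(1)\}/K$ lead to exponentially different costs. The per-machine cost of the CPOU pilot falls like $1/K$. Corollary 1(c) shows that, without a parametric propensity score, no method has this property in the stated range of $K$.

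The upper bound extends to M-estimation with missing covariates. Let the full record $Z$ be observed when $\delta=1$, with $Z$ independent of $\delta$ given $W$. Let $S(Z;\theta)$ be the gradient of a loss, where $\theta\in\Theta\subset\mathbb R^p$ and $p$ is fixed.

**Assumption 3 (Expansion of the score).** Each coordinate of $S$ equals $\sum_{l\ge1}b_lY_l(Z)T_l(\theta)$ for known $b_l,Y_l,T_l$. Here $|T_l|\le1$, $|b_l|\le C_1\exp(-c_1l^{1/p})$ for fixed $c_1,C_1>0$, and each $(W,\delta,Y_l)$ satisfies Assumptions 1–2.

For example, let $\Theta$ be a box, and let $S$ extend analytically to a fixed complex neighborhood of it. If $S$ and $\|\mathbb E(S\mid W=\cdot)\|_{C^\alpha}$ are bounded there, the Chebyshev expansion has this form.

**Corollary 2 (M-estimation).** *Let $\bar S(\theta)$ be the oracle estimator of Section 2 with $S(Z;\theta)$ in place of $Y$. Under Assumption 3 and any allocation, one round of $O\{N^\kappa(\log N)^{p+3}\}$ bits per machine gives a function $\widehat S$ with*
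$$\sup_{\theta\in\Theta}\|\widehat S(\theta)-\bar S(\theta)\|=o_P(N^{-1/2}).$$

Hence any root of $\widehat S$ solves the pooled augmented IPW equation, with the true nuisance functions, up to $o_P(N^{-1/2})$.

## 5. Numerical Illustration

Table 1 evaluates (2); no simulation is involved. Its last column is the exponent obtained by sending (3) on all cubes at a resolution whose bias is $N^{-1/2}$.

**Table 1.** Exponent of $N$ in the number of bits per machine.

| $\alpha$ | $\beta$ | $d$ | Largest term of (2) | Optimal exponent $\kappa$ | All cubes, $1/(2t)$ |
|---|---|---|---|---|---|
| 2 | 2 | 2 | first | 1/5 | 1/4 |
| 2 | 2 | 4 | first | 1/3 | 1/2 |
| 4 | 1/2 | 4 | second | 1/3 | 4/9 |
| 4 | 1/2 | 6 | second | 5/9 | 2/3 |
| 2 | 2 | 6 | third | 1/2 | 3/4 |
| 2 | 2 | 7 | third | 3/4 | 7/8 |

In the three regimes, sampling noise at the critical resolution hides the variation of neither, one, or both of the nuisance functions. We have $\kappa>1/2$ exactly when $t<2/3$ or $t+2s<1$. In those cases, the $N^{1/2+o(1)}$ bits needed for a conventional pilot are too few, however they are used.

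## 6. Conclusion

Under Assumptions 1–2, and for $K$ as in Corollary 1(c), non-random storage raises the cost of efficient estimation from $O(\log N)$ to $N^{\kappa+o(1)}$ bits per machine. One round of additive summaries attains this cost.

We have not determined the exact logarithmic factors, the cost when $K$ exceeds the range in (6), or the cost of adapting to unknown smoothness. The method avoids the transfer of pilot records, a concern raised by Liu et al. (2026), and it uses only the sum of the messages. We do not claim a formal privacy guarantee.

## Supplementary Material

### S1. Proofs of Theorems 1 and 3

Let $m_j$ and $\omega_j$ be the projections of $m$ and $\omega$, for $\langle\cdot,\cdot\rangle$, onto the piecewise polynomials at level $j$. Put
$$\Gamma_j=\langle m-m_j,\omega-\omega_j\rangle,\qquad e_g(x)=\max\{x^{-a_g},(x/n)^{1/2}\},\quad g=1,2.$$
The spaces are nested, so
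$$\Gamma_j-\Gamma_{j+1}=\langle m_{j+1}-m_j,\ \omega_{j+1}-\omega_j\rangle.\tag{7}$$

In the *Poisson model*, the number of records is $\mathrm{Po}(N)$. The folds are then independent Poisson processes with intensity $nP$, and records in disjoint cubes are independent.

**Lemma 1.** *Let $F\ge0$ be a function of independent coins and of the labelled records outside one fixed fold. Its expectation with $N$ records is at most $C$ times its expectation in the Poisson model.*

*Proof.* Given their number, the records outside the fold have the same law in both models. The ratio of the probabilities that this number equals $x$ is
$$\mathbb P\{\mathrm{Po}(N/J)=N-x\}\big/\mathbb P\{\mathrm{Po}(N)=N\}.$$
This is bounded by Stirling's formula. ∎

The next two lemmas concern independent Poisson folds with intensity $nP$, for any $n$ such that $M_j\le n$ and $(M_j/n)^{q/2}\le C/N$. In Algorithm 1 these conditions hold for all $j\le j_1$.

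**Lemma 2.** *For $Q\in\mathcal Q_j$,*
$$\|m-m_j\|_\infty\le CM_j^{-a_1},\quad \mathbb E\sup_Q|\widehat m_{j,h}-m|^2\le Ce_1^2(M_j),\quad \|\mathbb E\widehat m_{j,h}-m_j\|_\infty\le C/N.$$
*The same bounds hold for $\omega$, with $a_2$ and $e_2$. In particular, $|\Gamma_j|\le CM_j^{-t}$.*

*Proof.* The matrix $G=\mathbb EG_{Q,h}=M_j\int_Q\phi_Q\phi_Q^\top\pi f$ has its eigenvalues in $[A^{-2},A]$. Hence the projection on $Q$ is bounded in the supremum norm. It fixes the Taylor polynomial of $m$, which gives the first bound.

Let $c$ and $c'$ be the coefficients of $m_j$ and $\omega_j$ on $Q$. They are bounded, and $\mathbb Eu_{Q,h}=Gc$. Since $f=\omega\pi f$, also $\mathbb Ev_{Q,h}=Gc'$.

Each entry of (3) is $M_j/n$ times a Poisson sum of bounded terms, and the expected number of terms is of order $n/M_j$. Its centered $L^p$ norm is therefore at most $C_p(M_j/n)^{1/2}$, for every fixed $p$. Put $H=[G_{Q,h+1}]^{-1}$, which is bounded. Clipping is the Frobenius projection onto a convex set containing $G$. So $I-HG=H([G_{Q,h+1}]-G)$ obeys the same moment bound.

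Abbreviating the summaries in step $l$ of (4) by $G_l$ and $u_l$, we have
$$c_l-c=(I-HG_l)(c_{l-1}-c)+H(u_l-G_lc).$$
Hölder's inequality and induction bound every $L^p$ norm of $c_l-c$, for $l\ge1$, by $C_p(M_j/n)^{1/2}$. This gives the second bound. By independence of the folds, $\mathbb E(c_q-c\mid H)=-(I-HG)^qc$, which gives the third. The proof for $\omega$ is identical. ∎

**Lemma 3.** *Let $R_h=n^{-1}\sum_{i\in I_h}\{\chi(O_i;\widehat m_{j,h},\widehat\omega_{j,h})-\chi(O_i;m,\omega)\}$. With $e_g=e_g(M_j)$,*
$$\mathbb ER_h=-\Gamma_j+O(N^{-1}),\qquad \operatorname{Var}R_h\le C\Big(\frac{e_1^2+e_2^2}{n}+\frac{e_1^2e_2^2}{M_j}\Big).$$

*Proof.* Condition on the fits. The conditional mean of $R_h$ is
$$\langle\widehat m,\omega\rangle+\langle\widehat\omega,m-\widehat m\rangle-\langle m,\omega\rangle=-\langle\widehat m-m,\widehat\omega-\omega\rangle.$$
The conditional variance is $n^{-1}$ times the second moment of one summand. By Lemma 2 and independence of the two fits, its expectation is at most $C(e_1^2+e_2^2)/n$. For the same reasons, the conditional mean has expectation $-\Gamma_j+O(N^{-1})$. Finally, the conditional mean is a sum of $M_j$ independent terms, one per cube, each with second moment at most $Ce_1^2e_2^2/M_j^2$. ∎

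**Proof of Theorem 1.** The algorithm uses $O(M\log N)$ cubes, with $O(1)$ entries per cube, each of size $O(N)$. This gives the bit count. Estimator (5) is a polynomial of fixed degree in the summaries and the clipped inverses, and the latter are Lipschitz. Its Lipschitz constant on the relevant range is thus at most $N^C$. For large $C_0$, rounding changes it by at most $1/N$, and we ignore rounding below.

Let $\widehat C_j=M^{-1}\sum_{Q\in\mathcal L_j}\widehat D_Q$. In the Poisson model, the regression fits, the inverse propensity fits and fold 0 are independent. Lemma 2 gives
$$\mathbb E\widehat D_Q=M_j\int_Q(m_{j+1}-m_j)(\omega_{j+1}-\omega_j)\pi f+O(N^{-1}),\qquad \mathbb E\widehat D_Q^2\le C(e_1e_2)^2(M_j).$$
By (7), $\mathbb E\widehat C_j=\Gamma_j-\Gamma_{j+1}+O(N^{-1})$. The variables $\widehat D_Q$, $Q\in\mathcal Q_j$, are independent. Conditioning on the data therefore gives
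$$\operatorname{Var}\widehat C_j\le(M^{-1}+M_j^{-1})\max_Q\mathbb E\widehat D_Q^2\le C(e_1e_2)^2(M_j)/M.$$

With $R_h$ taken at level $j_0$,
$$\widehat\theta_{\rm MCS}-\bar\theta=\frac1J\sum_h(R_h+\Gamma_{j_0})+\sum_{j=j_0}^{j_1-1}(\widehat C_j-\Gamma_j+\Gamma_{j+1})-\Gamma_{j_1}.$$
Each summand omits a fold, so Lemma 1 applies to its square. By Minkowski's inequality, the $L^2$ norm of the left side with $N$ records is at most
$$C\Big\{\frac{e_1(M)+e_2(M)}{\sqrt N}+\frac{\log N}{N}+M_{j_1}^{-t}+\frac1{\sqrt M}\sum_{j=j_0}^{j_1}\Big(M_j^{-t}+\frac{M_j^{1/2-s}}{\sqrt N}+\frac{M_j}{N}\Big)\Big\}.$$

The first two terms are $o(N^{-1/2})$. Note that $r(N,M)=M^{-t-1/2}+M'^{-t}+M''^{-t}$. Since $M_{j_1}\ge2^{-d}\min(M',M'',N^\lambda)$, the third term is at most $Cr(N,M)+o(N^{-1/2})$.

In the sum, the terms $M_j^{-t}$ contribute $O(M^{-t-1/2})$. The other two terms at $j=j_0$ contribute $\{M^{-s}+(M/N)^{1/2}\}N^{-1/2}=o(N^{-1/2})$. For $j>j_0$ we have $M_j\le\min(M',M'')$, so
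$$\sum_{j>j_0}\frac{M_j}{N\sqrt M}\le\frac{CM''}{N\sqrt M}=CM''^{-t}.$$
Likewise, if $s<1/2$,
$$\sum_{j>j_0}\frac{M_j^{1/2-s}}{\sqrt{NM}}\le\frac{CM'^{\,1/2-s}}{\sqrt{NM}}=CM'^{-t}.$$
If $s\ge1/2$, this last sum is at most $C\log N/\sqrt{NM}=o(N^{-1/2})$. ∎

**Proof of Theorem 3.** Choose $\lambda'\in(1/(2t),1-\nu)$, a level with $M_j\asymp N^{\lambda'}$, and $q\ge2/(1-\nu-\lambda')$. Each machine computes the fits of Section 3.1 from its own records, with $n=N/(JK)$. It sends the sum of $\chi(O_i;\widehat m_{j,h},\widehat\omega_{j,h})$ over its records, where $h$ is the fold of record $i$. This number is at most $N^C$ in absolute value, so $O(\log N)$ bits give it to precision $1/N$. The central machine adds the messages and divides by $N$.

Apart from rounding, $\widehat\theta-\bar\theta=J^{-1}\sum_hK^{-1}\sum_kR_{h,k}$, where $R_{h,k}$ is the variable of Lemma 3 on machine $k$. In the Poisson model, the $JK$ groups of records are independent Poisson processes with intensity $nP$. Lemmas 1 and 3 give
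$$\mathbb E(\widehat\theta-\bar\theta)^2\le C\Big(M_j^{-2t}+N^{-2}+\frac{e_1^2+e_2^2}{N}+\frac{e_1^2e_2^2}{KM_j}\Big).$$
Here $M_j^{-2t}=o(1/N)$ and $e_1,e_2\to0$. Also $e_1^2e_2^2\le M_j^{-2t}+(M_j/n)(e_1^2+e_2^2)$. The bound is therefore $o(1/N)$. ∎

### S2. A Correlation Inequality for Many Machines

We use three published inequalities. Here $D$ is the Kullback–Leibler divergence, $I$ is mutual information, and $\mathsf h$ is differential entropy, all in nats.

**(F1)** Let two parties hold vectors $S_1,S_2$ whose coordinate pairs are i.i.d. standard bivariate normal with correlation $\varrho$. For the transcript $\Pi$ of any interactive protocol with private coins,
$$D(P^\varrho_\Pi\,\|\,P^0_\Pi)\le\varrho^2I(\Pi;S_1,S_2),$$
where the information is computed under $\varrho$ (Hadar et al. 2019, Theorems 4 and 5).

**(F2)** Let $S$ and $V$ be jointly Gaussian vectors whose squared canonical correlations are at most $\eta$. If $\Pi-S-V$ is a Markov chain, then $I(\Pi;V)\le\eta I(\Pi;S)$. This is the Gaussian strong data processing inequality with its tensorization (Erkip and Cover 1998; Anantharam et al. 2013).

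**(F3)** For independent random vectors $X_1,\dots,X_{K_0}$ with finite entropies and second moments,
$$\mathsf h\Big(K_0^{-1/2}\sum_kX_k\Big)\ge K_0^{-1}\sum_k\mathsf h(X_k).$$
This is a form of the entropy power inequality (Dembo, Cover, and Thomas 1991).

**Lemma 4.** *Let $V_1,V_2\in\mathbb R^M$ have i.i.d. standard bivariate normal coordinate pairs with correlation $\rho\in[0,1/2]$. There are two groups of $K_0$ machines. Machine $k$ in group $g$ observes $X_k=\varepsilon_gV_g+Z_k$, where the $Z_k$ are independent standard normal vectors and $K_0\varepsilon_g^2\le1$. Any other machines have no input. If a protocol writes at most $T$ bits, its transcript $\Pi$, including the public coins, satisfies*
$$D(P^\rho_\Pi\,\|\,P^0_\Pi)\le3\rho^2K_0\,\varepsilon_1^2\varepsilon_2^2\,T.$$

*Proof.* It suffices to prove this for each value of the public coins. Let $S_g=K_0^{-1/2}\sum_{k\text{ in group }g}X_k$, and write $S=(S_1,S_2)$ and $V=(V_1,V_2)$.

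The residuals $X_k-K_0^{-1/2}S_g$ are independent of $(S,V)$ and independent between the two groups, and their law does not depend on $\rho$. Two parties holding $S_1$ and $S_2$ can therefore simulate the protocol with private coins. The marginal laws of $S_1$ and $S_2$ do not depend on $\rho$, and their coordinatewise correlation lies in $[0,\rho K_0\varepsilon_1\varepsilon_2]$. By (F1),
$$D(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2K_0^2\varepsilon_1^2\varepsilon_2^2\,I(\Pi;S).\tag{8}$$

The vector $S$ is a linear function of $V$, with covariance at most $2I$, plus standard normal noise. So the squared canonical correlations of $S$ and $V$ are at most $2/3$. Since $\Pi-S-V$ is a Markov chain, (F2) gives
$$I(\Pi;S)=I(\Pi;V)+I(\Pi;S\mid V)\le\tfrac23I(\Pi;S)+I(\Pi;S\mid V).$$
All terms are finite, so $I(\Pi;S)\le3I(\Pi;S\mid V)$.

Given $V$, the inputs are independent. They remain so given $(V,\Pi)$, because the probability of a transcript is a product of one factor per machine. Given $V$, each $X_k$ and each $S_g$ has the entropy of a standard normal vector. Applying (F3) conditionally on $(V,\Pi)$ yields
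$$I(\Pi;S\mid V)=\sum_gI(\Pi;S_g\mid V)\le\frac1{K_0}\sum_kI(\Pi;X_k\mid V)=\frac{I(\Pi;(X_k)_k\mid V)}{K_0}\le\frac{T}{K_0}.$$
Substituting into (8) completes the proof. ∎

### S3. Proof of Theorem 2

Write $L=\log N$. In this section, $e_g(x)=\max\{x^{-a_g},(x/N)^{1/2}\}$. Let $M$ be the $d$th power of an integer, with
$$4L^6B\le M\le2^dN^{1/(2t)}.\tag{9}$$
By (6), $K\le M^{2s}$ and $KM\le2^dN$. Steps 1–4 show that, for some law in $\mathcal P$ and some allocation of the stated type, the error is at least
$$cL^{-8}\min\{M^{-t},\ e_1(M)e_2(M)/\sqrt B\}\tag{10}$$
with probability at least $1/3$. Step 5 chooses $M$. The use of correlated bumps in the two nuisance functions follows Robins et al. (2009).

**Step 1. The laws and the allocation.** Form two groups of $K_0=\lfloor K/2\rfloor$ machines, so that $K\le3K_0$. For $g=1,2$, put
$$H_g=\frac{M^{-a_g}\sqrt{K_0}}{L^2},\qquad \vartheta_g=\min\{1,\ LM^{-a_g}\sqrt{N/M}\},\qquad \varepsilon_g=\frac{\vartheta_g}{L\sqrt{K_0}}.$$
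Then $H_g\le L^{-2}$ and $K_0\varepsilon_g^2\le1$.

Fix a smooth nonzero function $\psi$ with $|\psi|\le1$ and compact support in $(0,1)^d$, which changes sign under $w_1\mapsto1-w_1$. Split $[0,1]^d$ into $M$ equal cubes, and let $\psi_i$ be the rescaled copy of $\psi$ on cube $i$. Given signs $\xi_{ki}$, put $b_k=H_g\sum_i\xi_{ki}\psi_i$ for machine $k$ in group $g$. Define
$$(m^{(k)},z^{(k)})=\begin{cases}(b_k,0)&\text{in group 1},\\(0,b_k)&\text{in group 2},\\(0,0)&\text{for a leftover machine.}\end{cases}$$

Under the law $P_k$, complete cases have covariate subdensity $1/2$ and outcome $Y\in\{-1,1\}$ with regression $m^{(k)}$. Incomplete cases have subdensity $(1+z^{(k)})/2$. Let $P=K^{-1}\sum_kP_k$, and send a record $o$ to machine $k$ with probability $K^{-1}(dP_k/dP)(o)$. These probabilities lie within $(1\pm3L^{-2})/K$. Equivalently, each record chooses a uniform machine $k$ and is then drawn from $P_k$.

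Let $z=K^{-1}\sum_kz^{(k)}$. Then $P$ is the observed-data law of the missing-at-random model with
$$m=K^{-1}\sum_km^{(k)},\qquad f=1+z/2,\qquad \omega=2+z.$$
Writing $\Xi_{gi}=\sum_{k\text{ in group }g}\xi_{ki}$, and using $\int\psi=0$,
$$\theta^*=\frac12\int mz=\frac{H_1H_2\int\psi^2}{2K^2}\cdot\frac1M\sum_{i=1}^M\Xi_{1i}\Xi_{2i}.\tag{11}$$

**Step 2. Two priors.** Draw $V$ as in Lemma 4, with correlation either $0$ or
$$\rho=\tfrac12\min\{1,\ (\vartheta_1\vartheta_2\sqrt B)^{-1}\}.$$
Let $\Phi$ be the standard normal distribution function, and let $\mu_g(x)$ be $\{2\Phi(\varepsilon_gx)-1\}/\vartheta_g$ clipped to $[-1,1]$. This function is odd, nondecreasing and Lipschitz. It satisfies $|\mu_g(x)|\le|x|/(L\sqrt{K_0})$, and no clipping occurs for $|x|\le L$. Given $V$, draw the signs independently, with $\mathbb E(\xi_{ki}\mid V)=\mu_g(V_{gi})$ for $k$ in group $g$.

By Gaussian tails and Hoeffding's inequality, with probability $1-o(1)$ we have $|V_{gi}|\le L$ and $|\Xi_{gi}|\le L\sqrt{K_0}$ for all $g$ and $i$. The bump coefficients of $m$ and $z$ are then at most $M^{-a_1}/L$ and $M^{-a_2}/L$ in absolute value. Hence $\|m\|_{C^\alpha}$ and $\|z\|_{C^\beta}$ are $O(1/L)$. So $P\in\mathcal P$ with probability $1-o(1)$ under both priors.

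Under correlation $0$, the prior mean of $\theta^*$ is zero. Under correlation $\rho$, Gaussian interpolation gives
$$\mathbb E_\rho\{\mu_1(V_{1i})\mu_2(V_{2i})\}=\int_0^\rho\mathbb E_x\{\mu_1'(V_{1i})\mu_2'(V_{2i})\}\,dx\ge\frac{c\rho}{L^2K_0}.$$
The inequality holds because $\mu_g'\ge0$ almost everywhere, $\mu_g'\ge c/(L\sqrt{K_0})$ on $[-1,1]$, and both variables lie in $[-1,1]$ with probability at least $1/3$. By (11),
$$\Delta:=\mathbb E_\rho\theta^*\ge c\rho M^{-t}L^{-6}.$$
Since $M^{-a_g}/\vartheta_g\ge e_g(M)/L$, the quantity $\Delta$ is at least of the order (10).

The summands in (11) are i.i.d. Their second moments are at most $CK_0^2$, since $\mathbb E(\Xi_{gi}^2\mid V)\le K_0(1+V_{gi}^2)$ and the groups are independent given $V$. Under either prior, the standard deviation of $\theta^*$ is thus at most $CM^{-t-1/2}L^{-4}$. This is $O(\Delta/L)$, because $\rho\ge1/(2\sqrt B)$ and (9) give $\rho\sqrt M\ge L^3$. Consequently,
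$$\mathbb P_0(\theta^*\le\Delta/4)\to1,\qquad \mathbb P_\rho(\theta^*\ge3\Delta/4)\to1.\tag{12}$$

**Step 3. Simulating the data from Gaussian inputs.** Every $P_k$ gives each cube mass $1/M$. The labels (machine, cube) of the $N$ records are therefore uniform and independent of $(V,\xi)$, and public coins can generate them. Since $KM\le2^dN$, Chernoff's bound shows that, with probability $1-o(1)$, every label occurs at most $\bar n=L^2N/(KM)$ times. Fix such labels.

Consider the block of records with label $(k,i)$, where $k$ is in group $g$. Its law is $P_+$ or $P_-$, according to the sign $\xi_{ki}$. Write
$$P_\pm=(1\pm\zeta)\bar P,\qquad \bar P=\tfrac12(P_++P_-),\qquad \zeta=\tanh(\Lambda/2),$$
where $\Lambda=\log(dP_+/dP_-)$. Reflecting the cube preserves $\bar P$ and changes the sign of $\zeta$. Thus $\tilde\zeta=\zeta\,1\{|\zeta|\le\vartheta_g\}$ has mean zero under $\bar P$.

We claim that
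$$\bar P(\tilde\zeta\ne\zeta)\le2e^{-cL^4}.\tag{13}$$
This is trivial if $\vartheta_g=1$. Otherwise $\bar nH_g^2\le\vartheta_g^2/L^4$. Under $P_+$ or $P_-$, the variable $\Lambda$ is a sum of at most $\bar n$ independent terms. Each is bounded by $3H_g$ and has mean at most $3H_g^2$ in absolute value. Since $|\zeta|\le|\Lambda|$, Hoeffding's inequality gives (13).

Now give the machines the inputs $X_k$ of Lemma 4. Machine $k$ privately draws its block in cube $i$ from the probability law
$$\{1+\operatorname{sign}(X_{ki})\,\tilde\zeta/\vartheta_g\}\,\bar P.$$
A leftover machine draws from its known law. Given $V$ and the labels, the blocks are independent in both the real and the simulated experiment. If $|V_{gi}|\le L$, then $\mathbb E\{\operatorname{sign}(X_{ki})\mid V\}=\vartheta_g\mu_g(V_{gi})$. The real and simulated blocks then have laws
$$\{1+\mu_g(V_{gi})\zeta\}\bar P\qquad\text{and}\qquad\{1+\mu_g(V_{gi})\tilde\zeta\}\bar P.$$
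Sum (13) over the at most $2^dN$ blocks, and add the probabilities of the exceptional labels and values of $V$. Under either prior, the real and simulated data are within $o(1)$ in total variation.

**Step 4. Testing.** Run the given protocol on the simulated data. By Lemma 4 with $T=KB$, the divergence between the two transcript laws is at most
$$3\rho^2K_0\varepsilon_1^2\varepsilon_2^2KB\le9\rho^2\vartheta_1^2\vartheta_2^2B/L^4=o(1).$$
By Pinsker's inequality and Step 3, the two laws of $\widehat\theta$ on the real data are within $o(1)$ in total variation. Hence
$$\mathbb P_0(\widehat\theta>\Delta/2)+\mathbb P_\rho(\widehat\theta\le\Delta/2)\ge1-o(1).$$
By (12), under one of the priors, $|\widehat\theta-\theta^*|\ge\Delta/4$ with probability at least $1/2-o(1)$. Since $P\in\mathcal P$ with probability $1-o(1)$, there is a fixed $\xi$ with $P\in\mathcal P$ for which this event has probability at least $1/3$. This proves (10).

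For the last assertion of the theorem, take $K=2$. Let $P_1$ consist of complete cases with uniform covariates and regression $b_1$. Let $P_2$ consist of incomplete cases with density $1+b_2$. The allocation of Step 1 then separates records by $\delta$. We have $m=b_1$ and $z=b_2$, so the bump coefficients double and (11) is multiplied by 4. The rest of Steps 2–4 is unchanged.

**Step 5. Choice of $M$.** The bound $cN^{-1/2}$ holds even with pooled data. To see this, take $f=1$, $\pi=1/2$, $Y\in\{-1,1\}$ and $m=\pm cN^{-1/2}$, with random storage or storage by $\delta$. For small $c$, the two sample laws are within $1/3$ in total variation, and the two-point argument applies.

Put $B'=4L^6B$, so that $r(N,B)\le L^Cr(N,B')$. If no term of $r(N,B')$ exceeds $N^{-1/2}$, the theorem follows. Otherwise, according as the first, second or third term is largest, set
$$x=B',\qquad x=(NB')^{\frac1{2(t-s)+1}},\qquad\text{or}\qquad x=(N^2B')^{\frac1{2t+2}}.$$
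The largest term equals, respectively,
$$\frac{x^{-t}}{\sqrt{B'}},\qquad x^{-t}=\frac{x^{-s}\sqrt{x/N}}{\sqrt{B'}},\qquad\text{or}\qquad x^{-t}=\frac{x/N}{\sqrt{B'}}.$$
In each case it is at most $\min\{x^{-t},e_1(x)e_2(x)/\sqrt B\}$.

Because this term exceeds $N^{-1/2}$, we have $x\le N^{1/(2t)}\le N$. We also have $x\ge B'$. In the second case this follows from $x^{1-2s}>B'$, and in the third from $x^2>NB'$. Round $x$ up to the next $d$th power $M$, so that $M\le2^dx$. Then (9) holds, and (10) is at least $cL^{-8}r(N,B')\ge L^{-C}r(N,B)$. The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

### S4. Proofs of the Corollaries

**Proof of Corollary 1.** The lower bound in (a) follows from Theorem 2. For the upper bound, apply Theorem 1 with the largest admissible $M$ whose messages fit in $B$ bits, and use $\operatorname{Var}\bar\theta\le C/N$. There are three cases.

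- If $M\asymp B/\log^2N$, then $r(N,M)\le(\log N)^Cr(N,B)$.
- If $M\asymp N^\lambda$, then $r(N,M)=o(N^{-1/2})$, because $\lambda>\kappa$.
- If no admissible $M$ fits, then $B\le C\log^5N$, and the estimator $0$ satisfies the bound.

In (b), this choice gives $M/N^\kappa\to\infty$, so $r(N,M)=o(N^{-1/2})$.

For (c), it suffices to consider $B=N^\kappa/(\log N)^{C'}$, for which (6) holds. The term of (1) that determines $\kappa$ is then at least $N^{-1/2}(\log N)^{cC'}$. For large $C'$, the error in Theorem 2 is of larger order than $N^{-1/2}$. ∎

**Proof of Corollary 2.** Fix a coordinate of $S$. Choose $l_0=O(\log^pN)$ with $\sum_{l>l_0}|b_l|\le1/N$. Run the protocol of Corollary 1(b) simultaneously for $Y_1,\dots,Y_{l_0}$. Denote the estimates by $\widehat\theta_l$ and the oracle estimators by $\bar\theta_l$, and put $\widehat S(\theta)=\sum_{l\le l_0}b_l\widehat\theta_lT_l(\theta)$. Since $|\bar\theta_l|\le1+2A$,
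$$\mathbb E\sup_\theta|\widehat S(\theta)-\bar S(\theta)|\le\sum_{l\le l_0}|b_l|\,\mathbb E|\widehat\theta_l-\bar\theta_l|+\frac{1+2A}{N}=o(N^{-1/2}).$$
The last step uses the uniformity in Theorem 1 and $\sum_l|b_l|<\infty$. ∎
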